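# Dimension and Permutation Invariance in Kernels Isometric to the Polynomial Kernel

Claude

*Autonomous unpublished manuscript*

The kernel $(\mathbf x\cdot\mathbf y)^p$ maps $\mathbf R^d$ onto a surface in a feature space of dimension $d_F=\binom{p+d-1}{p}$. Burges (1998) computed the metric of this surface and observed that, by Nash's theorem, the same metric can be obtained in a dimension that does not depend on $p$. We ask whether this saving is available when the features must remain polynomials. For $p\ge d$ it is. We give an explicit polynomial kernel with exactly the same metric and fewer than $d(d+1)^2/2$ features. Like the original, it is unchanged when the coordinates of both arguments are permuted together. For $p\le(1-\delta)d$ we prove that every polynomial kernel with this metric and this invariance needs at least $d_F^{\,c}$ features, where $c>0$ depends only on $\delta$, and that it needs $d_F^{\,1-o(1)}$ features as $p/d\to0$. Among permutation invariant polynomial kernels, the least dimension is therefore exponential in $d$ when $p/d$ tends to a limit in $(0,1)$, and at most cubic once $p/d\ge1$. The bound $d_F^{\,c}$ survives a relative error $\delta/4$ in the metric, and in that form it fails without the invariance. The construction is given in Part 1 and the lower bound in Part 2.

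# Part 1: Reducing the Dimension

## 1.1 Overview

Many kernels induce the same Riemannian metric. Burges (1998, Section 1.8) used this fact to explain how $d_F$ can exceed the dimensions in the embedding theorem of Nash (1956), which are $d(3d+11)/2$ for compact manifolds and $d(d+1)(3d+11)/2$ for noncompact ones. Nash's theorem gives no control over the form of the new features. A machine that uses them need not have polynomial decision functions.

If the features are to be polynomials, matching the metric is a semidefinite feasibility problem. The general rank bound of Barvinok (1995) and Pataki (1998) gives a solution with $O(p^{(d-1)/2})$ features for fixed $d$. Random feature maps (Kar and Karnick, 2012; Ahle et al., 2020) can be much smaller than $d_F$, but they are approximate.

The closest problem in geometry concerns isometric immersions between spheres by *harmonic* polynomials. These are rigid in degrees at most three and, for spheres of dimension at least three, flexible in higher degrees (do Carmo and Wallach, 1971; Toth, 2002). For homogeneous holomorphic polynomials there is no flexibility at all (Rudin, 1984). For $d\ge3$, we know of no earlier exact polynomial construction whose dimension stays bounded as $p$ grows.

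Throughout, $d\ge2$ and $p\ge1$. Vectors are set in bold, and $g\preceq h$ means that $h-g$ is positive semidefinite at every point.

## 1.2 Polynomial Kernels and Their Metrics

By a *polynomial kernel* we mean $K(\mathbf x,\mathbf y)=\Phi(\mathbf x)\cdot\Phi(\mathbf y)$, where $\Phi:\mathbf R^d\to\mathbf R^N$ has polynomial components of any degree. The span $V$ of these components is also the span of the functions $K(\cdot,\mathbf y)$. We write $\dim K=\dim V$, which is the least possible $N$. The *metric* of $K$ is $g=\|d\Phi\|^2$.

We call $K$ *permutation invariant* if $K(\pi\mathbf x,\pi\mathbf y)=K(\mathbf x,\mathbf y)$ for every permutation $\pi$ of the coordinates. The space $V$ is then closed under permutations. Every dot product kernel has this invariance. It is much weaker than invariance in each argument separately, whose effect on dimension is studied by Díaz et al. (2025).

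Write $\mathbf x=r\mathbf u$ with $\|\mathbf u\|=1$. The metric of $(\mathbf x\cdot\mathbf y)^p$ is

$$g^{(p)}=p\,r^{2p-2}\|d\mathbf x\|^2+p(p-1)r^{2p-4}(\mathbf x\cdot d\mathbf x)^2=p^2r^{2p-2}dr^2+p\,r^{2p}\|d\mathbf u\|^2 .\tag{1.1}$$

**Lemma 1.1**
If $\Phi$ is polynomial and $g\preceq g^{(p)}$, then $\Phi-\Phi(0)$ is homogeneous of degree $p$. A map $\Phi$ that is homogeneous of degree $p$ has metric $g^{(p)}$ if and only if, on the unit sphere,

$$\|\Phi(\mathbf u)\|=1,\qquad\|d\Phi(\mathbf u)\|^2=p\,\|d\mathbf u\|^2 .\tag{1.2}$$

*Proof* Each partial derivative of each component is a polynomial bounded by a multiple of $r^{p-1}$. Letting $r\to0$ and $r\to\infty$ along rays shows that it is homogeneous of degree $p-1$. For the second statement, compare (1.1) with

$$\|d(r^p\Phi(\mathbf u))\|^2=p^2r^{2p-2}\|\Phi(\mathbf u)\|^2dr^2+p\,r^{2p-1}dr\;d\|\Phi(\mathbf u)\|^2+r^{2p}\|d\Phi(\mathbf u)\|^2 .\qquad\blacksquare$$

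Subtracting $\Phi(0)$ preserves the metric and the invariance, and does not raise the dimension. We assume from now on that $\Phi(0)=0$.

Without the restriction to polynomials, (1.2) is easy to solve. The $2d$ features

$$d^{-1/2}r^p\cos(\sqrt{pd}\;u_i),\qquad d^{-1/2}r^p\sin(\sqrt{pd}\;u_i),\qquad i=1,\dots,d,\tag{1.3}$$

give a permutation invariant kernel with metric $g^{(p)}$ away from the origin. They also suggest where a threshold may lie. A polynomial of degree $p$ can follow a wave on $[-1,1]$ up to frequency about $p$, and $\sqrt{pd}\le p$ exactly when $p\ge d$. This heuristic plays no part in the proofs.

## 1.3 Low Degrees

In low degrees the metric determines the kernel. This is an elementary counterpart of the rigidity found by do Carmo and Wallach (1971).

**Proposition 1.1**
For $p\le3$, the only polynomial kernel with $\Phi(0)=0$ and metric $g^{(p)}$ is $(\mathbf x\cdot\mathbf y)^p$.

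*Proof* Let $\mathbf u(t)$ be a great circle with unit speed. By (1.2), $\Phi(\mathbf u(t))$ has norm one and constant speed $\sqrt p$, so its velocity is orthogonal to its acceleration. Hence

$$K(\mathbf u(0),\mathbf u(t))=1-\tfrac12\|\Phi(\mathbf u(t))-\Phi(\mathbf u(0))\|^2=1-pt^2/2+O(t^4).$$

The function $\cos^pt$ has the same expansion. On the plane of the circle, $K(\mathbf u(0),\mathbf y)-(\mathbf u(0)\cdot\mathbf y)^p$ is thus a binary form of degree at most three with a zero of order four. It must vanish. ■

## 1.4 High Degrees: An Explicit Kernel

**Theorem 1.1**
For all $p\ge d\ge2$ there is a permutation invariant polynomial kernel $K$ with metric $g^{(p)}$ and

$$\dim K<d(d+1)^2/2 .$$

If $p>d$, its feature map identifies exactly the same pairs of inputs as that of $(\mathbf x\cdot\mathbf y)^p$.

The construction rotates rapidly between two orthogonal isometric images of a sphere. Rapid rotation as a way of adding length is due to Nash (1954), and angle multiplication is a familiar source of polynomial maps between spheres (Wood, 1968). Here one image is linear and the other quadratic. This makes the rotation polynomial and leaves no error term in the metric.

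### 1.4.1 The Building Blocks

Put $b=1/(1+\sqrt d)$, so that $2b+(d-1)b^2=1$. For $\mathbf z\in\mathbf R^{d-1}$ define the symmetric matrix

$$H(\mathbf z)=(\mathbf z\mathbf z^T+b\|\mathbf z\|^2I)/\sqrt2 .$$

In the Frobenius inner product,

$$H(\mathbf z)\cdot H(\mathbf z')=\tfrac12\left((\mathbf z\cdot\mathbf z')^2+\|\mathbf z\|^2\|\mathbf z'\|^2\right).$$

On the unit sphere of $\mathbf R^{d-1}$ we have $dH(\mathbf v)=(d\mathbf v\,\mathbf v^T+\mathbf v\,d\mathbf v^T)/\sqrt2$ and $\mathbf v\cdot d\mathbf v=0$. Therefore

$$\|H(\mathbf v)\|=1,\qquad\|dH(\mathbf v)\|^2=\|d\mathbf v\|^2 .\tag{1.4}$$

Let $\mathbf x^{(i)}$ be $\mathbf x$ with its $i$th coordinate deleted, and put $k=p-1\ge1$. Define real polynomials $A_i$ and $B_i$ by

$$\left(x_i+\sqrt{-1}\,\|\mathbf x^{(i)}\|\right)^k=A_i(\mathbf x)+\sqrt{-1}\,\|\mathbf x^{(i)}\|\,B_i(\mathbf x).$$

They are polynomials because they involve only even powers of the norm. They are homogeneous of degrees $k$ and $k-1$. Thus

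$$\Psi_i(\mathbf x)=\left(A_i(\mathbf x)\,\mathbf x^{(i)},\;B_i(\mathbf x)\,H(\mathbf x^{(i)})\right)\tag{1.5}$$

is a homogeneous polynomial map of degree $p$ into a space of dimension $(d-1)+d(d-1)/2$.

**Lemma 1.2**
On the unit sphere of $\mathbf R^d$,

$$\|\Psi_i\|^2=1-u_i^2,\qquad\|d\Psi_i\|^2=\|d\mathbf u\|^2+(k^2-1)\,du_i^2 .$$

*Proof* Away from the two poles, write $u_i=\cos\theta$ and $\mathbf u^{(i)}=\sin\theta\;\mathbf v$, with $0<\theta<\pi$ and $\|\mathbf v\|=1$. Then

$$\Psi_i=\left(\sin\theta\cos k\theta\;\mathbf v,\;\;\sin\theta\sin k\theta\;H(\mathbf v)\right).$$

This has squared norm $\sin^2\theta$. Since $\mathbf v$ and $H(\mathbf v)$ have constant norm, the line element has no mixed terms. By (1.4),

$$\|d\Psi_i\|^2=(\cos^2\theta+k^2\sin^2\theta)\,d\theta^2+\sin^2\theta\,(\cos^2k\theta+\sin^2k\theta)\,\|d\mathbf v\|^2 .$$

Now use $\|d\mathbf u\|^2=d\theta^2+\sin^2\theta\,\|d\mathbf v\|^2$ and $du_i^2=\sin^2\theta\,d\theta^2$. The identities extend to the poles by continuity. ■

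### 1.4.2 Assembling the Kernel

*Proof of Theorem 1.1* Let $\Psi=(\Psi_1,\dots,\Psi_d)/\sqrt{d-1}$. Summing Lemma 1.2 over $i$ gives, on the unit sphere,

$$\|\Psi\|=1,\qquad\|d\Psi\|^2=\Lambda\|d\mathbf u\|^2,\qquad\Lambda=1+\frac{(p-1)^2}{d-1}.\tag{1.6}$$

Since $p\ge d$ we have $\Lambda\ge p$, with equality exactly when $p=d$.

Let $q\in\{1,2\}$ have the parity of $p$. The polynomial map $\Psi_0=\|\mathbf x\|^{p-q}\mathbf x^{\otimes q}$ has norm one and line element $q\|d\mathbf u\|^2$ on the sphere. As $q\le p\le\Lambda$, we can choose $a\in[0,1]$ with $a\Lambda+(1-a)q=p$. Then

$$\Phi=(\sqrt a\,\Psi,\;\sqrt{1-a}\,\Psi_0)$$

satisfies (1.2). Its dimension is at most

$$\frac{d(d-1)(d+2)}2+\frac{d(d+1)}2<\frac{d(d+1)^2}2 .$$

With $s_i(\mathbf x,\mathbf y)=\mathbf x\cdot\mathbf y-x_iy_i$, the kernel is

$$\begin{aligned}K(\mathbf x,\mathbf y)={}&\frac a{d-1}\sum_{i=1}^d\Big[A_i(\mathbf x)A_i(\mathbf y)\,s_i(\mathbf x,\mathbf y)+\tfrac12B_i(\mathbf x)B_i(\mathbf y)\big(s_i(\mathbf x,\mathbf y)^2+s_i(\mathbf x,\mathbf x)s_i(\mathbf y,\mathbf y)\big)\Big]\\&+(1-a)(\|\mathbf x\|\|\mathbf y\|)^{p-q}(\mathbf x\cdot\mathbf y)^q .\end{aligned}\tag{1.7}$$

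A permutation of the coordinates only reorders the sum.

Finally, if $p>d$ then $a<1$. In that case $\Phi(\mathbf x)=\Phi(\mathbf y)$ implies $\Psi_0(\mathbf x)=\Psi_0(\mathbf y)$. This forces $\mathbf y=\mathbf x$ for odd $p$ and $\mathbf y=\pm\mathbf x$ for even $p$. The converse follows from homogeneity. ■

### 1.4.3 Some Examples

When $p=d$ we can take $a=1$.

**$d=p=2$:** The blocks are $(x_1x_2,\,x_2^2)$ and $(x_1x_2,\,x_1^2)$, and we recover $(\mathbf x\cdot\mathbf y)^2$.

**$d=p=3$:** Proposition 1.1 predicts that (1.7) equals $(\mathbf x\cdot\mathbf y)^3$. As a check, for $\mathbf x=(1,0,0)$ and $\|\mathbf y\|=1$ it gives $\frac12y_1\left[(1-2y_2^2)+(1-2y_3^2)\right]=y_1^3$.

**$d=p=20$:** Here $d_F\approx6.9\times10^{10}$, while the blocks have $4180$ components in all.

## 1.5 Conclusions and Discussion

Theorem 1.1 can be composed with any feature map. If $K_0$ is a polynomial kernel of dimension $D\ge2$ and $p\ge D$, the metric of $K_0^{\,p}$ is induced by a polynomial kernel of dimension less than $D(D+1)^2/2$. This covers $(\mathbf x\cdot\mathbf y+1)^p$ for $p\ge d+1$.

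There is also a purely geometric consequence. Take $p$ large and odd, and let $a$ vary in $[0,1)$. Every round $(d-1)$-sphere of radius at least one then embeds isometrically, by a polynomial map, in the unit sphere of $\mathbf R^{d^2(d+1)/2}$.

The theorem does not extend to all polynomial kernels. The metric of a homogeneous map determines $\|\Phi\|^2$, and there are ternary forms that are sums of squares but need arbitrarily many squares (Choi et al., 1982).

Nor can permutations be replaced by rotations when $d\ge3$. If $V$ is closed under rotations, its restriction to the sphere is a sum of full spaces of spherical harmonics. Let $\ell$ be the highest degree present. Integrating the trace of (1.2) gives $p(d-1)\le\ell(\ell+d-2)$, so $\dim K\ge2\ell+1$ is unbounded in $p$.

# Part 2: The Cost of Permutation Invariance

## 1.6 Overview

The condition $p\ge d$ came from one particular formula. We now show that, to first order in $d$, no permutation invariant polynomial kernel can do better.

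### 1.6.1 A No-Go Theorem

**Theorem 1.2**
Let $K$ be a permutation invariant polynomial kernel on $\mathbf R^d$ with metric $g$, and let $d_F=\binom{p+d-1}p$.

(i) Let $0<\delta<1$ and $p\le(1-\delta)d$. If $(1-\delta/4)g^{(p)}\preceq g\preceq g^{(p)}$, then

$$\dim K\ge d_F^{\,c}\ge2^{cp},\qquad c=\frac\delta8\,e^{-256/\delta^2}.$$

(ii) If $g=g^{(p)}$ and $81p\le d$, then

$$\dim K\ge\binom{d-p}{\lceil p-9p\sqrt{p/d}\,\rceil}.$$

In particular, $\dim K\ge d_F^{\,1-o(1)}$ as $p/d\to0$, and $\dim K\ge(1-2p^2/d)\,d_F$ whenever $d>81p^3$.

The proof studies how far $\Phi(\mathbf x)$ moves when two coordinates of $\mathbf x$ are exchanged. If $\dim K$ is small, representation theory shows that it moves little on average. Restricting the small representations of the symmetric group is a standard way to bound symmetric constructions, going back at least to Yannakakis (1991).

The difficulty is to show that $\Phi$ must move a lot. A metric bounds chords from above but not from below, and the map (1.3) does move little. We obtain a lower bound on chords from the degree of $\Phi$, by using the operator of Dunkl (1989) with a negative parameter.

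Until Section 1.11 is complete, we assume that $p\le d-1$, that $V$ is closed under permutations, and that

$$(1-\varepsilon)g^{(p)}\preceq g\preceq g^{(p)}\tag{1.8}$$

for some $\varepsilon\in[0,1)$. By Lemma 1.1, $\Phi$ is homogeneous of degree $p$. Evaluating (1.8) in the radial direction gives $\|\Phi(\mathbf x)\|\le r^p$.

## 1.7 Chords and Geodesics

**Lemma 1.3**
For unit vectors $\mathbf u,\mathbf u'$ we have $\|\Phi(\mathbf u)-\Phi(\mathbf u')\|\le\sqrt p\,\|\mathbf u-\mathbf u'\|$.

*Proof* The left side is at most the $g^{(p)}$-length of any path joining the two points. Let their angle be $2\alpha\in[0,\pi]$, so that $\|\mathbf u-\mathbf u'\|=2\sin\alpha$. Take polar coordinates $(r,\varphi)$ in a plane through the origin containing both points. With $R=r^p$ and $\chi=\sqrt p\,\varphi$, the metric (1.1) becomes the flat metric $dR^2+R^2d\chi^2$.

If $\sqrt p\,\alpha<\pi/2$, the straight segment in this flat metric has length $2\sin(\sqrt p\,\alpha)\le2\sqrt p\sin\alpha$. Otherwise we use the path through the origin, which has length

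$$2\le2\sqrt p\,\sin\frac{\pi}{2\sqrt p}\le2\sqrt p\sin\alpha .$$

Both cases use the concavity of the sine on $[0,\pi/2]$. ■

Let $\tau_{ij}$ exchange coordinates $i$ and $j$. For a polynomial $F$, the divided difference

$$D_{ij}F=\frac{F-F\circ\tau_{ij}}{x_i-x_j}$$

is again a polynomial. On the unit sphere define

$$\rho_{ij}(\mathbf u)=\frac{\|D_{ij}\Phi(\mathbf u)\|^2}{2p}.\tag{1.9}$$

Since $\|\mathbf u-\tau_{ij}\mathbf u\|^2=2(u_i-u_j)^2$, Lemma 1.3 gives $0\le\rho_{ij}\le1$.

## 1.8 A Weight That Favours Nearly Equal Coordinates

Put

$$w_\kappa(\mathbf x)=e^{-\|\mathbf x\|^2/2}\prod_{i<j}|x_i-x_j|^{2\kappa}.$$

Mehta's integral (Olver et al., 2010, Eq. 5.14.6) states that $w_\kappa$ is integrable for $\operatorname{Re}\kappa>-1/d$, and that

$$(2\pi)^{-d/2}\int_{\mathbf R^d}w_\kappa\,d\mathbf x=\prod_{j=1}^d\frac{\Gamma(1+j\kappa)}{\Gamma(1+\kappa)}.\tag{1.10}$$

Fix $\beta\in(0,1)$ and take $\kappa=-\beta/d$. Draw $\mathbf x=r\mathbf u$ with density proportional to $w_\kappa$. The product in $w_\kappa$ is homogeneous, so $r$ and $\mathbf u$ are independent. The density of $r$ is proportional to $r^{n-1}e^{-r^2/2}$, where

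$$n=d-\beta(d-1)>1 .$$

In particular,

$$\mathrm E\,r^{2s+2}=(n+2s)\,\mathrm E\,r^{2s}\qquad(s\ge0).\tag{1.11}$$

Draw also a pair $i<j$, uniformly and independently of $\mathbf x$, and set

$$\rho=\rho_{ij}(\mathbf u),\qquad Z=\tfrac12(d-1)(u_i-u_j)^2 .$$

The next two lemmas are proved in the Appendix.

**Lemma 1.4**
Every real polynomial $F$ of degree at most $p$ satisfies

$$\mathrm E\Big[\|\nabla F(\mathbf x)\|^2-\frac\beta d\sum_{i<j}(D_{ij}F(\mathbf x))^2\Big]\le p\,\mathrm E\,F(\mathbf x)^2 .$$

**Lemma 1.5**
With $\log^-z=\max(0,-\log z)$,

$$\mathrm EZ=1-\frac1n,\qquad\mathrm EZ^2\le\frac{12d}n,\qquad\mathrm E\log^-Z\le\frac8{1-\beta}.$$

## 1.9 From Metric to Transpositions

**Proposition 1.2**
Under (1.8),

$$\mathrm E\rho\ge1-\frac{p/d+2\varepsilon}{\beta}.$$

*Proof* Apply Lemma 1.4 to each component of $\Phi$ and add. The three terms are controlled by

$$\operatorname{tr}g\ge(1-\varepsilon)\,p(d+p-1)\,r^{2p-2},\qquad\|D_{ij}\Phi(\mathbf x)\|^2=2p\,r^{2p-2}\rho_{ij}(\mathbf u),\qquad\|\Phi\|^2\le r^{2p}.$$

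Divide by $p\,\mathrm Er^{2p-2}$ and use independence and (1.11). This gives

$$(1-\varepsilon)(d+p-1)-\beta(d-1)\,\mathrm E\rho\le n+2p-2 .$$

Substituting the value of $n$,

$$\beta(d-1)(1-\mathrm E\rho)\le p-1+\varepsilon(d+p-1).$$

Since $p\le d-1$, we have $(p-1)/(d-1)\le p/d$ and $d+p-1\le2(d-1)$. ■

This is where the threshold enters. For $\varepsilon=0$ the bound is positive when $\beta>p/d$, and the weight is integrable when $\beta<1$. Both conditions can be met exactly when $p<d$.

## 1.10 From Transpositions to Dimension

We use three classical facts about the symmetric group (Sagan, 2001; Macdonald, 1995, Section I.7). Its irreducible real representations $S^\nu$ are indexed by partitions $\nu=(\nu_1\ge\nu_2\ge\cdots)$ of $d$.

1. The dimension of $S^\nu$ is the number of standard Young tableaux of shape $\nu$.
2. If $S^\nu$ occurs in the permutation module of type $\lambda$, then $\nu_1\ge\lambda_1$.
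3. The sum of all transpositions acts on $S^\nu$ as the sum of the contents of the cells of $\nu$. The content of a cell is its column number minus its row number.

**Proposition 1.3**
For every integer $l$ with $0\le l\le d-p$ and $l\le\lceil p\,\mathrm E[\rho Z]\rceil$,

$$\dim V\ge\binom{d-p}l .$$

*Proof* Let $m$ be the largest value of $d-\nu_1$ among the constituents $S^\nu$ of $V$. We first show that $m\ge p\,\mathrm E[\rho Z]$.

Suppose that a diagram has $h$ cells below its first row, and list them row by row. The $s$th of them lies in row at most $s+1$, so its content is at least $-s$. The sum of all contents is therefore at least

$$\binom{d-h}2-\frac{h(h+1)}2=\binom d2-dh .$$

It follows that the eigenvalues of $\sum_{i<j}(1-\tau_{ij})$ on $V$ are at most $dm$. This operator is self-adjoint for the permutation invariant inner product $\mathrm E[F(\mathbf u)G(\mathbf u)]$. Hence, for $F\in V$,

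$$\sum_{i<j}\mathrm E\,(F(\mathbf u)-F(\tau_{ij}\mathbf u))^2\le2dm\;\mathrm EF(\mathbf u)^2 .$$

Add this over the components of $\Phi$. The right side becomes at most $2dm$. By (1.9), the left side becomes

$$\sum_{i<j}2p\,\mathrm E\left[\rho_{ij}(\mathbf u)(u_i-u_j)^2\right]=2pd\;\mathrm E[\rho Z].$$

Thus $m\ge p\,\mathrm E[\rho Z]$. Since $m$ is an integer, $m\ge l$.

Now fix a constituent with $d-\nu_1=m$. A monomial of degree $p$ omits at least $d-p$ variables, so its orbit spans a permutation module with $\lambda_1\ge d-p$. Therefore $\nu_1\ge d-p\ge l$.

It remains to count some standard tableaux of shape $\nu$. Put $1,\dots,l$ at the start of the first row. Choose any $l$ of the next $\nu_1$ integers, and place them in increasing order in the first $l$ cells below the first row, listed as before. These cells lie in columns at most $l$. Complete the first row with the other $\nu_1-l$ of those integers. Fill the remaining cells in order with the integers that are left.

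Each choice gives a different standard tableau, so $\dim S^\nu\ge\binom{\nu_1}l\ge\binom{d-p}l$. ■

## 1.11 Proof of Theorem 1.2

For $p\le d-1$ we have the elementary estimates

$$2^p\le d_F\le\min\left\{d^p,\;(6d/p)^p\right\}.\tag{1.12}$$

**Part (i).** Take $\varepsilon=\delta/4$ and $\beta=1-\delta/4$. Proposition 1.2 gives

$$\mathrm E\rho\ge1-\frac{1-\delta/2}{1-\delta/4}\ge\frac\delta4 .$$

Put $T=256/\delta^2$. Lemma 1.5 and Markov's inequality give $\Pr(Z<e^{-T})\le32/(\delta T)=\delta/8$. Since $0\le\rho\le1$,

$$\mathrm E[\rho Z]\ge e^{-T}\left(\mathrm E\rho-\Pr(Z<e^{-T})\right)\ge c .$$

Suppose first that $cp<1$. The metric is positive definite away from the origin, so $\dim K\ge d\ge d^{cp}\ge d_F^{\,c}$.

If $cp\ge1$, let $l=\lceil cp\rceil\le2cp$. As $c\le\delta/12$ and $d-p\ge\delta d$, we have $(d-p)/l\ge6d/p$. Proposition 1.3 and (1.12) now give

$$\dim K\ge\left(\frac{d-p}l\right)^l\ge(6d/p)^{cp}\ge d_F^{\,c}.$$

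**Part (ii).** Take $\varepsilon=0$ and $\beta=1/2$, so that $n=(d+1)/2$. Proposition 1.2 and Lemma 1.5 give

$$\mathrm E(1-\rho)^2\le\mathrm E(1-\rho)\le2p/d,\qquad\mathrm EZ\ge1-2/d,\qquad\mathrm EZ^2\le24 .$$

By the Cauchy–Schwarz inequality,

$$\mathrm E[\rho Z]=\mathrm EZ-\mathrm E[(1-\rho)Z]\ge1-\frac2d-\sqrt{\frac{48p}d}\ge1-9\sqrt{\frac pd}.$$

Proposition 1.3, with $l=\lceil p-9p\sqrt{p/d}\,\rceil$, gives the stated bound.

As $p/d\to0$, the logarithm of this bound is at least $(1-o(1))\,p\log((d-p)/p)$. Comparison with (1.12) gives $\dim K\ge d_F^{\,1-o(1)}$. If $d>81p^3$, then $l=p$, and

$$\frac{\dim K}{d_F}\ge\prod_{s=0}^{p-1}\frac{d-p-s}{d+p-1-s}\ge\left(1-\frac{2p}d\right)^p\ge1-\frac{2p^2}d .\qquad\blacksquare$$

## 1.12 The Method of Random Projections

The map (1.3) shows that Theorem 1.2 needs polynomial features. A standard random projection argument, of the kind used by Baraniuk and Wakin (2009), shows that part (i) also needs the invariance.

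**Proposition 1.4**
For all $d$, $p$ and $0<\varepsilon<1$ there is a polynomial kernel, not required to be permutation invariant, that satisfies (1.8) and has dimension $O(\varepsilon^{-2}d\log 2p)$.

*Proof* Let $\Phi(\mathbf x)=G\,\mathbf x^{\otimes p}$, where $G$ has $N$ rows of independent centred normal entries of variance $1/N$. Fix a unit vector $\mathbf u$. As $\mathbf z$ ranges over the unit sphere,

$$\mathbf v=p^{-1/2}(\mathbf z-(\mathbf z\cdot\mathbf u)\mathbf u)+p^{-1}(\mathbf z\cdot\mathbf u)\mathbf u$$

ranges over the vectors of $g^{(p)}$-length one at $\mathbf u$.

The function $Q(\mathbf u,\mathbf z)=\|d\Phi_{\mathbf u}(\mathbf v)\|^2-1$ is a polynomial of degree at most $2p+2$ in $\mathbf u$ and two in $\mathbf z$. By Bernstein's inequality on great circles, $\max|Q|$ is at most twice its maximum on a product of two nets of geodesic mesh $1/(4p+8)$. This product can be chosen with at most $(Cp)^{2d}$ points, for an absolute constant $C$.

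At each point, $N(Q+1)$ is chi-squared with $N$ degrees of freedom. A union bound gives $\max|Q|\le\varepsilon/2$ with positive probability for some $N=O(\varepsilon^{-2}d\log2p)$. Divide $\Phi$ by $\sqrt{1+\varepsilon/2}$ and use homogeneity. ■

## 1.13 Discussion

Let $N(d,p)$ be the least dimension of a permutation invariant polynomial kernel with the metric of $(\mathbf x\cdot\mathbf y)^p$. For large $d$, it is far from monotone in $p$. It is asymptotic to $d_F$ for fixed $p$, is exponential in $d$ when $p/d$ tends to any limit in $(0,1)$, and is less than $d(d+1)^2/2$ for every $p\ge d$.

Three questions remain open.

- We have located the threshold in the ratio $p/d$, but not the width of the transition. The constant $c$ in Theorem 1.2 is very small and has not been optimized.
- We do not know whether the order $d^3$ is optimal for $p\ge d$.
- We have not determined the least dimension for an exact match without invariance when $4\le p<d$. By Proposition 1.4, an exponential lower bound there would need an argument that does not tolerate a fixed relative error.

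All of our results concern the intrinsic metric. The kernel (1.7) generally has different chordal distances and a smaller class of decision functions than $(\mathbf x\cdot\mathbf y)^p$, and we make no claim about its generalization performance.

## 1.14 Appendix

**Proof of Lemma 1.4:**

We use the Ornstein–Uhlenbeck form of the Dunkl Laplacian (Dunkl, 1989; Rösler, 1998). The use of its Gaussian pairing for $-1/d<\kappa<0$ is known in representation theory (Etingof and Stoica, 2009). We prove directly what we need. Define

$$LF=\mathbf x\cdot\nabla F-\Delta F-2\kappa\sum_{i<j}\frac{(\partial_i-\partial_j)F-D_{ij}F}{x_i-x_j}.$$

Each numerator vanishes on $x_i=x_j$, so $L$ maps polynomials to polynomials. Apart from $\mathbf x\cdot\nabla$, every term lowers the degree by two. On polynomials of degree at most $p$, the operator $L$ is therefore triangular, with eigenvalues $0,1,\dots,p$.

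We claim that, for polynomials $F,G$ and $\operatorname{Re}\kappa>-1/d$,

$$\int G\,(LF)\,w_\kappa\,d\mathbf x=\int\Big(\nabla F\cdot\nabla G+\kappa\sum_{i<j}D_{ij}F\,D_{ij}G\Big)w_\kappa\,d\mathbf x .\tag{1.13}$$

First let $\kappa\ge1$ be real, so that $w_\kappa$ is continuously differentiable and all the integrals below converge. Integration by parts gives

$$\int\nabla F\cdot\nabla G\;w_\kappa\,d\mathbf x=\int G\Big(\mathbf x\cdot\nabla F-\Delta F-2\kappa\sum_{i<j}\frac{(\partial_i-\partial_j)F}{x_i-x_j}\Big)w_\kappa\,d\mathbf x .$$

The substitution $\mathbf x\mapsto\tau_{ij}\mathbf x$ preserves both $w_\kappa$ and $D_{ij}F$, so

$$\int D_{ij}F\,D_{ij}G\;w_\kappa\,d\mathbf x=2\int G\,\frac{D_{ij}F}{x_i-x_j}\,w_\kappa\,d\mathbf x .$$

Together these give (1.13) for $\kappa\ge1$.

In (1.13) itself, each integrand is $w_\kappa$ times a polynomial in $\mathbf x$ and $\kappa$. By (1.10) and polar coordinates, it is integrable for $\operatorname{Re}\kappa>-1/d$. The bound $|w_\kappa|\le w_{\kappa_1}+w_{\kappa_2}$, valid for $\kappa_1\le\operatorname{Re}\kappa\le\kappa_2$, shows that both sides are holomorphic on this half-plane. The identity theorem proves the claim.

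Now set $\kappa=-\beta/d$. The right side of (1.13) is symmetric in $F$ and $G$. Hence $L$ is self-adjoint for the positive definite inner product $\mathrm E[FG]$ on polynomials of degree at most $p$. Its largest eigenvalue is $p$, so $\mathrm E[F\,LF]\le p\,\mathrm EF^2$. By (1.13), this is the required inequality. ■

**Proof of Lemma 1.5:**

*The mean.* The product in $w_\kappa$ depends only on differences of coordinates, so $\sum_ix_i/\sqrt d$ is standard normal. Thus

$$\mathrm E\sum_{i<j}(x_i-x_j)^2=\mathrm E\Big[d\,r^2-\Big(\sum_ix_i\Big)^2\Big]=d(n-1).$$

Since $r$ and $\mathbf u$ are independent and $\mathrm Er^2=n$, this gives $\mathrm EZ=(n-1)/n$.

*The second moment.* Put $G=1$ and $F=\frac14\sum_ix_i^4$ in (1.13). As $\kappa<0$,

$$\mathrm E\sum_ix_i^4=3\,\mathrm Er^2+2\kappa\,\mathrm E\sum_{i<j}(x_i^2+x_ix_j+x_j^2)\le3n .$$

Dividing by $\mathrm Er^4=n(n+2)$ gives $\mathrm E\sum_iu_i^4\le3/(n+2)$. The inequality $(s-t)^4\le8(s^4+t^4)$ then yields

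$$\mathrm EZ^2\le\frac{(d-1)^2}4\cdot\frac{16}d\cdot\frac3{n+2}\le\frac{12d}n .$$

*The logarithmic moment.* Let $\psi=\Gamma'/\Gamma$. Logarithmic differentiation of (1.10) gives

$$\mathrm E\sum_{i<j}\log\left((x_i-x_j)^2\right)=\sum_{j=1}^d\big(j\,\psi(1+j\kappa)-\psi(1+\kappa)\big).$$

For $0<s\le1$ we have $\psi(s)<0$ and $\psi(s)=\psi(1+s)-1/s\ge-2/s$. Also $1+j\kappa\ge1-\beta$. The sum is therefore at least $-d(d+1)/(1-\beta)$, and its average over the $\binom d2$ pairs is at least $-6/(1-\beta)$.

By Jensen's inequality, $\mathrm E\log r^2\le\log n\le\log d$. Hence

$$\mathrm E\log Z\ge-\frac6{1-\beta}+\log\frac{d-1}{2d}\ge-\frac6{1-\beta}-\log4 .$$

Finally, $\max(0,\log Z)\le Z/e$ and $\mathrm EZ\le1$, so

$$\mathrm E\log^-Z\le\frac6{1-\beta}+\log4+\frac1e\le\frac8{1-\beta}.\qquad\blacksquare$$
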